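# The Additive Term in Games That Are Not Weakly Mixable

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a binary game with a non-convex set of superpredictions, every merging strategy can be made to fall behind the best expert linearly in the length $n$ of the sequence. This paper determines what remains when the optimal linear term is subtracted. For smooth non-degenerate games, $N$ experts, and large $n$, the remainder has the exact order $(4^Nn)^{1/3}$. Other shapes of the boundary give every power of $n$ strictly between $0$ and $1/2$. In the smooth case, knowing $n$ in advance reduces the remainder to order $\ln n$ for two experts and leaves its order unchanged for four or more. The games may be unbounded.

**Contents**

1. Introduction
2. Preliminaries
3. Excess Regret
4. Proof: Lower Bounds
5. Proof: Upper Bounds
6. Proof: Sequences of Known Length
7. Computational and Open Issues

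## 1 Introduction

This paper concerns on-line prediction of bits with the advice of $N$ experts. A deterministic merging strategy $\mathfrak M$ reads the experts' predictions, makes its own, and is charged according to a loss function. Its regret after $n$ trials is the amount by which its total loss exceeds that of the best expert.

The size of the regret depends on the geometry of the set of superpredictions $S$. It can be kept bounded exactly when the game is mixable [Vov98]. Kalnishkan and Vyugin [KV03, KV08] proved that it can be kept to $o(n)$ exactly when the real part of $S$ is convex, and they called such games weakly mixable. For all other games they proved a linear lower bound.

We ask what lies behind that linear bound. The optimal coefficient of $n$ is the depth $\delta$ of the deepest dent in $S$. Hence it makes sense to look for the smallest non-decreasing $f$ such that some strategy guarantees
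$$\mathrm{Loss}_{\mathfrak M}(\omega_1,\dots,\omega_n)\le \mathrm{Loss}_{\mathcal E^{(i)}}(\omega_1,\dots,\omega_n)+\delta n+f(n)\tag{1}$$
for all $n$ and all experts $\mathcal E^{(i)}$.

In a bounded game, applying the Weak Aggregating Algorithm of [KV03] to the convex hull of $S$ gives $f(n)=O(\sqrt n)$. This rate is optimal for the hull, whose boundary contains a straight segment, so one might expect it to be optimal in (1). It is not. For example, for the loss function $\sqrt{|\omega-\gamma|}$ the best possible regret bound is
$$\frac{\sqrt2-1}{2}\,n+\Theta\big((4^Nn)^{1/3}\big)$$
for large $n$, with constants independent of $N$. Theorem 2, the main result, proves this law for every game with a non-degenerate smooth dent and gives its analogue for flatter and sharper dents.

Theorem 3 treats a learner who knows $n$. With a smooth dent and two experts, the term $n^{1/3}$ then drops to $\ln n$. With four or more experts its order does not change. With three experts it drops if and only if the deepest point lies over the midpoint of the chord spanning the dent.

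The closest earlier results concern the simple prediction game, where predictions are bits and the loss counts mistakes. Mistake bounds for it are studied in [CBFHW96, FHMM23]. For this game, (1) amounts to a one-sided version of Spencer's vector balancing game [Spe77]. Bárány and Lim [BL25], building on [Bár79], showed that the value of that game is finite and exponential in the dimension. Mannor and Perchet [MP13] study related fast rates for approachability in finite games. These works deal with finitely many moves. We know of no earlier bound on $f$ for a smooth non-convex game that improves on $0\le f(n)=O(\sqrt n)$.

Several ideas below come from elsewhere. Our lower bound is an approximate, dual form of the argument of [Bár79, BL25], in which the convex hull of the reachable positions acquires an edge in every available direction. The upper bounds use the standard regularized-leader method (see [CBL06]) with a penalty designed for this problem. The exponent $1/3$ comes from balancing the width $\ell$ of a strip against the cost $n/\ell^2$ of confining a walk to it, as it does for branching random walks [FZ10].

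Sect. 2 fixes the notation, Sect. 3 states the results, and Sects. 4–6 prove them.

## 2 Preliminaries

### 2.1 Games and Expert Advice

A *game* $\mathfrak G=\langle\mathbb B,\Gamma,\lambda\rangle$ has the outcomes $\mathbb B=\{0,1\}$, a compact space of predictions $\Gamma$, and a continuous loss function $\lambda:\mathbb B\times\Gamma\to[0,+\infty]$. Its *set of superpredictions* is the closed set
$$S=\{(s_0,s_1)\in[0,+\infty]^2\mid \exists\gamma\in\Gamma:\ \lambda(0,\gamma)\le s_0,\ \lambda(1,\gamma)\le s_1\}.$$
We assume that $S$ is the closure of its non-empty real part $S\cap\mathbb R^2$. This plays the role of the non-degeneracy restriction in [KV03], and it is automatic for bounded games. The game is *non-convex* if $S\cap\mathbb R^2$ is not convex.

On trial $t$, the experts $\mathcal E^{(1)},\dots,\mathcal E^{(N)}$ announce predictions $\gamma^{(i)}_t$. The merging strategy then announces $\gamma_t$, and the outcome $\omega_t$ is revealed. Each participant's total loss is the sum of its values of $\lambda$. The merging strategy is deterministic, so in the worst case we may assume that one opponent, *Nature*, controls the experts and picks $\omega_t$ after seeing $\gamma_t$.

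Throughout, $N\ge2$ and $\Delta_N$ is the simplex of probability vectors in $\mathbb R^N$. The letters $c$, $C$, and $n_0$ denote positive constants that depend **only on the game** and may change from line to line.

### 2.2 The Depth of a Game

Write points of the plane as $(z-u,z+u)$. The loss of such a point on the outcome $\omega$ is $z+\sigma u$, where $\sigma=2\omega-1$. Put
$$\phi(u)=\min\{z\mid(z-u,z+u)\in S\}.$$
In these coordinates $S\cap\mathbb R^2$ is the epigraph of $\phi$. The function $\phi$ is finite and $1$-Lipschitz, and $\phi(u)\ge|u|$.

Let $\check\phi$ be the greatest convex minorant of $\phi$ and let $g=\phi-\check\phi$. As $u\to+\infty$, the difference $\phi(u)-u$ decreases to a limit $p$, and $u+p$ is a convex minorant of $\phi$. Thus $g(u)\to0$ as $u\to+\infty$, and likewise as $u\to-\infty$. We can therefore define the *depth* of the game by
$$\delta=\max_u g(u).$$
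It is positive exactly for non-convex games.

Let $J$ be a component of the open set $\{g>0\}$. On a short subinterval of $J$ we can replace $\check\phi$ by its chord and still have a convex minorant. Hence $\check\phi$ agrees on $J$ with an affine function $\alpha(u)=\alpha(0)+mu$. We have $\alpha\le\phi$ everywhere, so $|m|\le1$, and we have $\alpha(u)\ge|u|$ on $J$.

If $m=1$, then $J$ has a finite left endpoint, where $\phi=\alpha$. The Lipschitz property then gives $\phi\le\alpha$ on $J$, a contradiction. The case $m=-1$ is symmetric. Thus $|m|<1$, and it follows that $J$ is bounded.

### 2.3 Reduced Losses

Consider a non-convex game and fix $u^*$ with $g(u^*)=\delta$. From now on $J$, $\alpha$, and $m$ refer to the component containing $u^*$, unless stated otherwise. Write $J=(u^*+b_0,u^*+b_1)$, where $b_0<0<b_1$, and put
$$\psi(v)=\phi(u^*+v)-\alpha(u^*+v),\qquad \xi=\sigma+m,\qquad \mu=1-|m|.$$
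Then $\psi\ge0$, $\psi(b_0)=\psi(b_1)=0$, $\psi(0)=\delta$, and $\mu\le|\xi|\le2$.

Subtracting $\alpha(u^*)+\sigma u^*$ from everybody's loss does not affect the regret. We call the result the *reduced loss*. The boundary point of $S$ with $u=u^*+v$ has the reduced loss $\psi(v)+\xi v$.

Put $b=b_1-b_0$ and $\pi=|b_0|/b$, so that $(1-\pi)b_0+\pi b_1=0$. Exchanging the outcomes if necessary, we assume that $\pi\le1/2$.

A *split* is a vector $a\in\{b_0,b_1\}^N$. For $w\in\Delta_N$ we have
$$w\cdot a=b\Big(\sum_{i:\,a_i=b_1}w_i-\pi\Big).\tag{2}$$

## 3 Excess Regret

The *excess* after $t$ trials is the vector $E_t$ with the coordinates
$$E^{(i)}_t=\mathrm{Loss}_{\mathfrak M}(\omega_1,\dots,\omega_t)-\mathrm{Loss}_{\mathcal E^{(i)}}(\omega_1,\dots,\omega_t)-\delta t.$$
If the expert's loss is infinite, we let $E_t^{(i)}=-\infty$. Define
$$V_N(n)=\inf_{\mathfrak M}\ \sup\ \max_iE^{(i)}_n,\qquad U_N(n)=\inf_{\mathfrak M}\ \sup\ \max_{0\le t\le n}\max_iE^{(i)}_t,$$
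where the suprema are over the moves of Nature. Thus $\delta n+V_N(n)$ is the minimax regret for the known length $n$. Every non-negative non-decreasing $f$ that can be guaranteed in (1) satisfies $f(n)\ge U_N(n)$.

The first theorem confirms that $\delta n$ is the right term to subtract. It is routine for bounded games, but it also holds without any condition on how the losses tend to infinity.

**Theorem 1.** *For every non-convex game, $0\le V_N(n)\le U_N(n)\le C\sqrt{n\ln N}$. The upper bound is achieved by a strategy that does not know $n$.*

A finer result has to take the shape of the dent into account. Let $q>1$. We say that a non-convex game *has a dent of order $q$* if the following two conditions hold.

**(D1)** The point $u^*$ is the only maximum point of $g$, and $c|v|^q\le\delta-\psi(v)\le C|v|^q$ for all small $v$.

**(D2)** The only zeros of $\psi$ are $b_0$ and $b_1$, and $\psi(b_j+v)\ge c|v|^{\min(q,2)}$ for $j=0,1$ and all small $v$.

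The dent is *balanced* if $\pi=1/2$.

The case $q=2$ is the ordinary one. If $\phi$ is twice continuously differentiable, the conditions with $q=2$ say that there are no ties and that $\phi''$ is non-zero at $u^*$ and at the ends of $J$. Here are three examples, all of them balanced.

- The loss $|\omega-\gamma|^p$ on $\Gamma=[0,1]$, where $0<p<1$, has a dent of order $2$ and $\delta=2^{-p}-1/2$.
- The natural logarithmic loss plus the penalty $4\gamma(1-\gamma)$ is unbounded. It has $\phi(u)=\ln(2\cosh u)+\cosh^{-2}u$, a dent of order $2$, and $\delta=(1-\ln2)/2$.
- For every $q>1$, the loss $1+(1-|\gamma|^q)/q+\sigma\gamma$ on $\Gamma=[-1,1]$ has a dent of order $q$.

Put
$$r_q(N,n)=\big(2^{qN}n^{q-1}\big)^{1/(2q-1)},\qquad\text{so that}\qquad r_2(N,n)=(4^Nn)^{1/3}.$$
Our main result is as follows.

**Theorem 2.** *Suppose that a game has a dent of order $q$. Then for every $N\ge2$*

*(i) there is a merging strategy that guarantees (1) for all $n$ with $f(n)=C\,r_q(N,n)$;*

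*(ii) $U_N(n)\ge c\,r_q(N,n)$ for all $n\ge\max(n_0,4^{qN})$.*

The next theorem determines when it helps to know $n$.

**Theorem 3.** *Suppose that a game has a dent of order $q$.*

*(i) If $N\ge4$, or $N=3$ and the dent is not balanced, then*
$$c\,r_q(N,n)\le V_N(n)\le C\,r_q(N,n)\qquad\text{for all } n\ge\max(n_0,4^{qN}).$$

*(ii) If $N=2$, or $N=3$ and the dent is balanced, then, as $n\to\infty$,*
$$V_N(n)=\begin{cases}O(1)&\text{if }q<2,\\ \Theta(\ln n)&\text{if }q=2,\\ \Theta\big(n^{(q-2)/(2q-2)}\big)&\text{if }q>2.\end{cases}$$

For comparison, with two experts and linear losses, knowing $n$ improves the regret only by a constant factor [HLPR20].

**Remark 1.** The threshold $n=4^{qN}$ is the point where $r_q(N,n)=\sqrt n$. Suppose that $n$ is large but below this threshold. By duplicating experts, Nature can reduce their number to $\lfloor(\log_2n)/(2q)\rfloor\ge4$, and Theorem 3(i) gives $V_N(n)\ge c\sqrt n$. So for all $N\ge4$ and $n\ge n_0$,
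$$c\min\big(\sqrt n,\ r_q(N,n)\big)\le V_N(n)\le U_N(n)\le C\min\big(\sqrt{n\ln N},\ r_q(N,n)\big).$$

## 4 Proof: Lower Bounds

Fix two predictions whose reduced losses are at most $\xi b_0$ and $\xi b_1$, respectively. Nature *plays the split $a$* by giving expert $i$ the prediction that corresponds to $a_i$. All our lower bounds use splits only.

Fix a merging strategy $\mathfrak M$, which may depend on $n$. We may assume that its loss stays finite during $n$ trials against splits, since otherwise there is nothing to prove.

### 4.1 Forcing

**Lemma 1.** *In every non-convex game the following statements hold.*

*(i) For every split $a$ and every $v\in\mathbb R$, Nature can play one trial so that each $E^{(i)}$ increases by at least $\psi(v)-\delta+\xi v-\xi a_i$, where $\xi$ corresponds to the outcome of that trial.*

*(ii) For any $i\ne j$, Nature can play so that $(1-\pi)E^{(i)}+\pi E^{(j)}$ never decreases.*

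*Proof.* Nature plays $a$. If the reduced loss of the learner's prediction were strictly below $\psi(v)+\xi v$ for both outcomes, then $\phi(u^*+v)$ would not be minimal. So Nature can choose an outcome on which it is at least $\psi(v)+\xi v$. This proves (i). For (ii), apply (i) with $v=0$, $a_i=b_0$, and $a_j=b_1$. □

We call the move in (i) *forcing $v$*. Part (ii) gives $V_N(n)\ge0$, the lower bound of Theorem 1.

In the rest of this section the game has a dent of order $q$. By (D1) and $\psi\ge0$, there is a constant $C_0>0$ such that
$$\psi(v)\ge\delta-C_0|v|^q\qquad\text{for all }v\in\mathbb R.\tag{3}$$

Suppose that Nature plays the same split $a$ on several consecutive trials and forces some value $v$ on each. Let $X$ be the sum of the values $\xi$ over these trials, and let $Y$ be the sum of the values $\psi(v)-\delta+\xi v$. By Lemma 1,
$$E^{(i)}\text{ increases by at least }Y-Xa_i,\qquad i=1,\dots,N.\tag{4}$$

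### 4.2 Leaving a Strip

Let $q'=q/(q-1)$. Take $\ell\ge2$ and $\kappa>0$ with $2^qC_0\kappa^{q-1}\le\mu^2/2$. Put
$$\varepsilon=\kappa\ell^{-q'},\qquad \eta=4\varepsilon\ell^2,\qquad T=\lceil16\ell^2/\mu^2\rceil.$$

**Lemma 2.** *From every position and for every split $a$, Nature can achieve (4) in at most $T$ trials in such a way that either $Y\ge\eta$, or else $|X|\ge\ell$ and $Y\ge-\eta$.*

*Proof.* Nature starts with $X=Y=0$ and forces $v=-2\varepsilon X$ on each trial. It stops when $|X|\ge\ell$ or when $T$ trials have passed. By (3), on each trial $Y+\varepsilon X^2$ increases by at least
$$-C_0|v|^q+\xi v+2\varepsilon X\xi+\varepsilon\xi^2\ \ge\ \varepsilon\mu^2-C_0(2\varepsilon\ell)^q\ =\ \varepsilon\big(\mu^2-2^qC_0\kappa^{q-1}\big)\ \ge\ \varepsilon\mu^2/2.$$
Suppose that Nature stops after $t$ trials. Then $|X|\le\ell+2\le2\ell$, so $Y\ge\varepsilon\mu^2t/2-\eta\ge-\eta$. If $t=T$, this gives $Y\ge\eta$. Otherwise $|X|\ge\ell$. □

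### 4.3 A Segment Crossing Many Hyperplanes

We now construct a segment in $\Delta_N$ that crosses a constant fraction of the hyperplanes $w\cdot a=0$ at equally spaced points.

Let $\tau=\pi/3$ if the dent is balanced, and $\tau=\min(\pi/3,\,1/2-\pi)$ otherwise. Choose disjoint sets of experts $I_1$ and $I_2$ of sizes $(1,1)$ if $N=2$, of sizes $(1,2)$ if $N=3$, and of sizes $(2,2)$ if $N\ge4$. Let $k$ be the number of remaining experts, and put $K=2^k$ and $d=\tau/K$. Note that $2^{N-4}\le K\le2^N$.

For $|\theta|\le2\tau$, define $w(\theta)\in\Delta_N$ as follows:

- the $k$ remaining experts have the weights $d,2d,\dots,2^{k-1}d$;
- the experts in $I_1$ share the weight $\pi-\theta$ equally;
- the experts in $I_2$ share the weight $1-\pi+\theta-(K-1)d$ equally.

All these weights are non-negative, since $3\tau\le\pi\le1/2$.

For $j=0,\dots,K-1$, some subset of the remaining experts has total weight $\theta_j=jd$. Let $a^j$ be the split that assigns $b_1$ to exactly this subset and $I_1$. By (2),
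$$w(\theta)\cdot a^j=b(\theta_j-\theta).\tag{5}$$

If $N\ge4$, all the weights are at most $1/2$. If $N=3$, they are at most $\max(1/2,\pi+2\tau)$. Consequently,
$$\max_iw_i(\theta)\le1-\pi\quad\text{in the cases covered by Theorem 3(i).}\tag{6}$$

### 4.4 Adding Up the Splits

Call a vector *reachable by time $t$* if it is the excess of $\mathfrak M$ after some play of at most $t$ trials in which Nature uses only splits.

**Lemma 3.** *If $n\ge\max(n_0,4^{qN})$, then there are a vector $E$ reachable by time $n$ and a number $\theta\in[-2\tau,2\tau]$ such that $w(\theta)\cdot E\ge c\,r_q(N,n)$.*

*Proof.* Put
$$G_t(\theta)=\max\{w(\theta)\cdot E\mid E\text{ is reachable by time }t\},\qquad h=\max_{|\theta|\le2\tau}G_n(\theta).$$
Each $G_t$ is a maximum of finitely many affine functions, so it is convex. These functions are non-decreasing in $t$, and $0\le G_t\le h$ for $t\le n$. We must bound $h$ from below.

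Fix a constant $\kappa\le b\tau/24$ that is admissible in Sect. 4.2, and take
$$\ell=(n/2^N)^{(q-1)/(2q-1)},\qquad\text{so that}\qquad 2^N\ell=n\ell^{-q'}=r_q(N,n).$$
Since $n\ge4^{qN}$, we have $n^{(q-1)/(2q)}\le\ell\le n^{(q-1)/(2q-1)}$. Hence $\ell\ge2$ and $T\le n$ for $n\ge n_0$. The same assumption gives $\ell^{q'-1}\ge2^N\ge K$, and therefore
$$\eta=4\kappa\ell\cdot\ell^{1-q'}\le4\kappa\ell/K\le b\ell d/6.\tag{7}$$

Let $M=\lfloor n/T\rfloor\ge n/(2T)$, and consider the times $t=0,T,\dots,(M-1)T$. Call an index $j$ *slow at time $t$* if $G_{t+T}(\theta_j)-G_t(\theta_j)<\eta$.

*Case 1: at each of these times, at most $K/2$ indices are slow.* Summing the increments over all times and indices gives $Kh\ge M\eta K/2$. Hence
$$h\ge\frac{n\eta}{4T}\ge c\,n\ell^{-q'}=c\,r_q(N,n).$$

*Case 2: at some time $t$, more than $K/2$ indices are slow.* Write $G=G_{t+T}$. Take a slow index $j$ and a vector $E$ that attains $G_t(\theta_j)$. Continue the corresponding play as in Lemma 2, using the split $a^j$. By (4) and (5), for all $\theta$ we have
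$$G(\theta)\ge w(\theta)\cdot E+Y+bX(\theta-\theta_j)\qquad\text{and}\qquad G(\theta)\ge w(\theta)\cdot E.\tag{8}$$

Since $j$ is slow, the first inequality at $\theta=\theta_j$ shows that $Y<\eta$. Lemma 2 then gives $|X|\ge\ell$ and $Y\ge-\eta$. Apply the first inequality of (8) at $\theta_j+d\operatorname{sgn}X$ and the second at $\theta_j-d\operatorname{sgn}X$. Adding them, we get
$$G(\theta_j+d)+G(\theta_j-d)\ \ge\ 2G_t(\theta_j)-\eta+b\ell d\ \ge\ 2G(\theta_j)-3\eta+b\ell d.$$

By (7), the second difference of $G$ with step $d$ is at least $b\ell d/2$ at every slow $\theta_j$. At the other $\theta_j$ it is non-negative by convexity. The sum of these second differences telescopes, so
$$\frac K2\cdot\frac{b\ell d}2\ \le\ \big(G(\tau)-G(\tau-d)\big)-\big(G(0)-G(-d)\big).$$
A convex function from $[-2\tau,2\tau]$ to $[0,h]$ is $(h/\tau)$-Lipschitz on $[-\tau,\tau]$. The right-hand side is therefore at most $2dh/\tau$. Thus $h\ge b\tau K\ell/8\ge c\,r_q(N,n)$. □

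Since $\max_iE^{(i)}\ge w(\theta)\cdot E$, Lemma 3 proves Theorem 2(ii).

## 5 Proof: Upper Bounds

### 5.1 Clipping the Experts' Losses

We replace each expert's losses $\lambda(\omega,\gamma^{(i)}_t)$ by $\min(\lambda(\omega,\gamma^{(i)}_t),L)$, where $L$ is a large constant. This can only increase the excess.

On a given trial, write the clipped loss of expert $i$ as $x_i=z_i+\sigma u_i$. For a fixed $w\in\Delta_N$, a bar denotes the $w$-average over the experts. The learner will use the boundary point of $S$ with $u=\bar u$. Define its *saving* by
$$D=\bar z+\delta-\phi(\bar u).$$
Thus the loss of this boundary point is $w\cdot x+\delta-D$ on either outcome.

**Lemma 4.** *For every non-convex game there is a constant $L$ such that the following statements hold for all $N$, all $w\in\Delta_N$, and all predictions of the experts.*

*(i) $D\ge0$.*

*(ii) If the game has a dent of order $q$, then there is a split $a$ such that, for each outcome, the reduced clipped losses have the form $\xi a_i+\chi_i$, where $|\chi_i|\le C$ and*
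$$|w\cdot a|^q+\sum_iw_i\chi_i^2\le CD.$$

*Proof.* (i) Let $\lambda_\omega=\min_\gamma\lambda(\omega,\gamma)$. Since $S$ is the closure of its real part, the points $(L,\lambda_1+\delta/4)$ and $(\lambda_0+\delta/4,L)$ belong to $S$ for large $L$.

A clipped loss vector either belongs to $S$ or has a coordinate equal to $L$. In both cases, adding $\delta/4$ to its coordinates gives a point of $S$. Hence $z_i\ge\check\phi(u_i)-\delta/4$, and the convexity of $\check\phi$ gives
$$D\ge3\delta/4-g(\bar u).\tag{9}$$

The compact set $\{g\ge\delta/2\}$ meets only finitely many components of $\{g>0\}$. For the affine function $\alpha$ of any one of these components,
$$z-\alpha(u)=\tfrac{1+m}2(z-u)+\tfrac{1-m}2(z+u)-\alpha(0).$$
We have $|m|<1$. So for large $L$ this expression is at least $1$ on every non-negative vector with a coordinate equal to $L$. It is also non-negative on $S$. Thus $y_i=z_i-\alpha(u_i)\ge0$ for all $i$. If $\bar u$ lies in the component, then
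$$D=\bar y+\delta-g(\bar u).\tag{10}$$
Together, (9) and (10) give
$$D\ge\min\big(\delta/4,\ \delta-g(\bar u)\big)\ge0.\tag{11}$$

(ii) Define $y_i$ using the component $J$ that contains $u^*$, and put $v_i=u_i-u^*$. The reduced clipped loss of expert $i$ is $y_i+\xi v_i$. Let $a_i$ be whichever of $b_0$ and $b_1$ is nearer to $v_i$, and put $e_i=v_i-a_i$ and $\chi_i=y_i+\xi e_i$. All these quantities are bounded by a constant.

For each $i$, either $y_i\ge\psi(v_i)$ or $y_i\ge1$. So (D2) and compactness give
$$e_i^2+|e_i|^q\le Cy_i,\qquad\text{and hence}\qquad\chi_i^2\le Cy_i.\tag{12}$$

We claim that $\bar y+|\bar v|^q\le CD$. If $\bar u\in J$, this follows from (10), because (D1) and compactness give $\delta-\psi(v)\ge c|v|^q$ on $[b_0,b_1]$. Outside $J$ the supremum of $g$ is less than $\delta$. So if $\bar u\notin J$, then (11) bounds $D$ below by a positive constant, and the claim holds again.

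Finally, $w\cdot a=\bar v-\bar e$, so $|w\cdot a|^q\le2^q\big(|\bar v|^q+\sum_iw_i|e_i|^q\big)$. Statement (ii) now follows from (12) and the claim. □

### 5.2 The Algorithm

The parameters of the algorithm are convex *penalties* $F_t:\Delta_N\to[0,+\infty)$.

(1) $R^{(i)}_0:=0$, $i=1,\dots,N$
(2) `FOR` $t=1,2,\dots$
(3) $\quad$ `find` $w\in\Delta_N$ `maximizing` $w\cdot R_{t-1}-F_t(w)$
(4) $\quad$ `get the advice and compute` $z_i,u_i$ `from the clipped losses`
(5) $\quad\bar u:=\sum_iw_iu_i$
(6) $\quad$ `predict` $\gamma_t$ `with` $\lambda(0,\gamma_t)\le\phi(\bar u)-\bar u$ `and` $\lambda(1,\gamma_t)\le\phi(\bar u)+\bar u$
(7) $\quad$ `get` $\omega_t$ `and set` $\sigma:=2\omega_t-1$
(8) $\quad R^{(i)}_t:=R^{(i)}_{t-1}+\phi(\bar u)+\sigma\bar u-z_i-\sigma u_i-\delta$, $i=1,\dots,N$
(9) `END FOR`

We have $E^{(i)}_t\le R^{(i)}_t$. The increment of $R^{(i)}$ on a trial equals $w\cdot x-x_i-D$, which is at most $L$.

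Consider the potential $\Phi_t=\max_{w'\in\Delta_N}(w'\cdot R_t-F_t(w'))$. Since $F_0\ge0$, we have $\Phi_0\le0$. Taking $w'$ to be a vertex of the simplex gives
$$E^{(i)}_n\le\Phi_n+\max F_n.\tag{13}$$

Let $H(w)=\sum_iw_i\ln(Nw_i)$, so that $0\le H\le\ln N$. For $t\ge1$, each of our penalties will be a positive multiple of $H$ plus a continuously differentiable convex function. The maximizer $w$ found by the algorithm then has positive coordinates, and $(w'-w)\cdot(R_{t-1}-\nabla F_t(w))=0$ for all $w'\in\Delta_N$.

Write $\mathcal B_F(w',w)=F(w')-F(w)-\nabla F(w)\cdot(w'-w)$ for the Bregman divergence. The optimality condition gives
$$w'\cdot R_{t-1}-F_t(w')=w\cdot R_{t-1}-F_t(w)-\mathcal B_{F_t}(w',w).$$
We also have $w\cdot R_{t-1}\le\Phi_{t-1}+F_{t-1}(w)$. Therefore
$$\Phi_t-\Phi_{t-1}\le F_{t-1}(w)-F_t(w)-D+Q_t,\tag{14}$$
where
$$Q_t=\max_{w'\in\Delta_N}\big((w-w')\cdot x-\mathcal B_{F_t}(w',w)\big).$$

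### 5.3 The Entropy Penalty

The divergence $\mathcal B_H$ is the relative entropy. Let $B>0$ and $\chi_i\ge-B$ for all $i$. The Gibbs variational formula and the inequality $e^{-s}\le1-s+s^2$, valid for $s\ge-1$, give
$$\max_{w'}\big((w-w')\cdot\chi-B\,\mathcal B_H(w',w)\big)=w\cdot\chi+B\ln\sum_iw_ie^{-\chi_i/B}\le\frac1B\sum_iw_i\chi_i^2.\tag{15}$$

Take $F_t=L\sqrt{t/\ln N}\,H$. The weights are then those of the Weak Aggregating Algorithm, with a rescaled learning rate and clipped losses. By (15), $Q_t\le L\sqrt{(\ln N)/t}$. Since $D\ge0$ and $F_{t-1}\le F_t$, inequality (14) yields $\Phi_n\le2L\sqrt{n\ln N}$. By (13), $E^{(i)}_n\le3L\sqrt{n\ln N}$. This completes the proof of Theorem 1.

### 5.4 Penalties Along the Hyperplanes

Now suppose that the game has a dent of order $q$. By Lemma 4(ii), the saving $D$ can be small only if $w$ is close to one of the hyperplanes $w\cdot a=0$. We therefore make the penalty strongly curved only near these hyperplanes.

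For $0<\rho\le1$ and $|s|\le b$, put
$$f_\rho(s)=\int_{-b}^s\frac{s-y}{(\rho+|y|)^q}\,dy.$$
Then $f_\rho''(s)=(\rho+|s|)^{-q}$ and $0\le f_\rho\le C\rho^{1-q}$. The value $f_\rho(s)$ is non-increasing in $\rho$.

**Lemma 5.** *If $B\ge2^{q+2}(1+b)^{q-1}$, then for all $s,s'\in[-b,b]$,*
$$2|s'-s|-B\,\mathcal B_{f_\rho}(s',s)\le\frac{2^{q+1}}B(\rho+|s|)^q.$$

*Proof.* Put $A=\rho+|s|\le1+b$ and $\zeta=|s'-s|$. Within distance $A$ of $s$ we have $f''_\rho\ge(2A)^{-q}$.

If $\zeta\le A$, the left-hand side is at most $2\zeta-B\zeta^2(2A)^{-q}/2$, whose maximum over $\zeta$ is $2(2A)^q/B$.

If $\zeta>A$, convexity in $s'$ gives $\mathcal B_{f_\rho}(s',s)\ge\zeta A(2A)^{-q}/2$. By the choice of $B$, the left-hand side is then non-positive. □

Let $F_0=0$, and for $t\ge1$ let
$$F_t(w)=BH(w)+B\sum_{a\in\{b_0,b_1\}^N}f_{\rho_t}(w\cdot a),\qquad\rho_t=\min\big(1,\ (2^N/t)^{1/(2q-1)}\big),$$
where $B$ is a large constant.

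Consider trial $t$ and the split $a$ given by Lemma 4(ii). We have
$$(w-w')\cdot x=\xi(w\cdot a-w'\cdot a)+(w-w')\cdot\chi.$$
In $\mathcal B_{F_t}$ we keep only the terms that come from $H$ and from this split, since the others are non-negative. Lemma 5 and (15) give
$$Q_t\le\frac{2^{q+1}}B(\rho_t+|w\cdot a|)^q+\frac1B\sum_iw_i\chi_i^2\le\rho_t^q+\frac D2.\tag{16}$$
The last inequality follows from Lemma 4(ii) once $B$ is large enough in terms of the game.

Since $F_{t-1}\le F_t$, inequalities (14) and (16) give
$$\Phi_n\le\sum_{t=1}^n(2^N/t)^{q/(2q-1)}\le C\,r_q(N,n).$$
If $n\ge2^N$, then $\max F_n\le B\ln N+C2^N\rho_n^{1-q}\le C\,r_q(N,n)$, and (13) gives the required bound. If $n<2^N$, then $E^{(i)}_n\le Ln\le L\,r_q(N,n)$. This completes the proof of Theorem 2.

## 6 Proof: Sequences of Known Length

### 6.1 Locking In the Excess

The upper bound in Theorem 3(i) follows from Theorem 2(i). For the lower bound, we show that Nature can keep the excess from Lemma 3 until the last trial.

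Take $E$ and $\theta$ from that lemma. Let $E^{(i)}$ and $E^{(j)}$ be the largest and the second largest coordinates of $E$. By (6),
$$(1-\pi)E^{(i)}+\pi E^{(j)}\ \ge\ w_i(\theta)E^{(i)}+(1-w_i(\theta))E^{(j)}\ \ge\ w(\theta)\cdot E\ \ge\ c\,r_q(N,n).$$
By Lemma 1(ii), Nature can prevent the left-hand side from decreasing on the remaining trials. This proves Theorem 3(i).

### 6.2 The Upper Bound for Small Pools

Let $N=2$, or let $N=3$ and $\pi=1/2$. Put
$$s_i(w)=b\big(w_i-(1-\pi)\big)\in[-b,b].$$
By (2), for every non-constant split $a$ the function $w\cdot a$ coincides on $\Delta_N$ with $s_i$ or $-s_i$ for some $i$.

For $i\ne j$ we have $s_i+s_j\le b(2\pi-1)\le0$. Hence at most one $s_j$ is positive, and it is then at most $|s_i|$ for every $i$. It is also at most $b\pi=\min(|b_0|,b_1)$. Writing $s^+=\max(s,0)$, we obtain
$$\sum_js_j^+(w)\le|w\cdot a|\qquad\text{for every split }a.\tag{17}$$
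This inequality will allow us to let the penalties decrease with time.

Let $\varrho(k)=k^{-1/(2q-2)}$ for real $k\ge1$. For $t=0,\dots,n$, put
$$F_t(w)=BH(w)+B\sum_{i=1}^Nf_{\rho_t}(s_i(w)),\qquad\rho_t=\varrho(n-t+1).$$
Inequality (16) still holds. For a non-constant split we apply Lemma 5 to the corresponding $s_i$, and for a constant split we have $w\cdot a-w'\cdot a=0$.

It remains to bound $F_{t-1}-F_t$. Since $q>1$,
$$-\frac{\partial f_\rho(s)}{\partial\rho}\le q\int_{\mathbb R}\frac{s^++|y|}{(\rho+|y|)^{q+1}}\,dy\le C\big(s^+\rho^{-q}+\rho^{1-q}\big).$$
Also $-\varrho'(k)=\varrho(k)^{2q-1}/(2q-2)$. Integrating over $k\in[n-t+1,\,n-t+2]$, we get
$$f_{\rho_{t-1}}(s)-f_{\rho_t}(s)\le C\big(s^+\rho_t^{q-1}+\rho_t^q\big).$$
Let $a$ be the split given by Lemma 4(ii). That lemma, (17), and Young's inequality give
$$F_{t-1}(w)-F_t(w)\le C\big(|w\cdot a|\,\rho_t^{q-1}+\rho_t^q\big)\le\frac D2+C\rho_t^q.$$

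Together with (14) and (16), this yields $\Phi_t-\Phi_{t-1}\le C\rho_t^q$. Since $\rho_n=1$, we have $\max F_n\le C$. So (13) gives
$$V_N(n)\le C\sum_{k=1}^nk^{-q/(2q-2)}.\tag{18}$$
The sum is bounded if $q<2$, has order $\ln n$ if $q=2$, and has order $n^{(q-2)/(2q-2)}$ if $q>2$.

### 6.3 The Lower Bound for Small Pools

It remains to match (18) when $q\ge2$. Nature plays one non-constant split throughout. Let $X$ and $Y$ be as in (4). Put $r=\min(1,|b_0|)$ and
$$W_k(X)=\max_{|s|\le r}\big(sX-2C_0k|s|^q\big).$$

We follow the quantity $Y+W_k(X)$, where $k$ is the number of trials left. It starts at $0$. It ends at $Y+r|X|$, which is at most $\max_iE^{(i)}_n$ by (4).

Suppose that $k\ge1$ trials are left. Let $s$ maximize $P(s)=sX-2C_0k|s|^q$ on $[-r,r]$. Nature forces $v=-s$. By (3), for every $s'\in[-r,r]$ our quantity increases by at least
$$P(s')-P(s)+\xi(s'-s)+C_0\big(2|s'|^q-|s|^q\big).\tag{19}$$

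Put $\rho=\nu k^{-1/(2q-2)}$, where $0<\nu\le r/2$ is a small constant. If $|s|\ge\rho$, take $s'=s$. Then (19) is at least $C_0\rho^q$.

If $|s|<\rho$, then $s$ is an interior maximum, so $P'(s)=0$. Take $s'=s+\zeta\operatorname{sgn}\xi$ with $\zeta=3C_0\rho^q/\mu$. For small $\nu$ we have $\zeta\le\rho$, so $|s'|\le2\rho\le r$. Since $q\ge2$, we have $|P''|\le Ck\rho^{q-2}$ on $[-2\rho,2\rho]$. Therefore
$$P(s)-P(s')\le Ck\rho^{q-2}\zeta^2\le C\nu^{2q-2}\rho^q,$$
with constants independent of $\nu$. For small $\nu$ this is at most $C_0\rho^q$. Then (19) is at least $-C_0\rho^q+3C_0\rho^q-C_0\rho^q=C_0\rho^q$.

Summing over the trials gives
$$V_N(n)\ge C_0\nu^q\sum_{k=1}^nk^{-q/(2q-2)}.$$
This completes the proof of Theorem 3.

## 7 Computational and Open Issues

On each trial the algorithm evaluates $\lambda$ and $\phi$, finds a prediction lying below a given point of $S$, and maximizes a concave function on $\Delta_N$. The penalty in Sect. 5.4 has $2^N+1$ terms. In the range $n\ge4^{qN}$, where the algorithm is shown to be optimal, this is at most $\sqrt n+1$ terms.

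Three matters are not settled here. For $n<4^{qN}$, the bounds in Remark 1 can differ by a factor of order $\sqrt{\ln N}$. For games that violate (D1) or (D2), such as those with several deepest points, we have proved only Theorem 1. Finally, all the proofs are for two outcomes. With more outcomes a dent can be spanned by three or more predictions, and we do not know whether the dependence on $N$ stays the same.

## References

[Bár79] I. Bárány. On a class of balancing games. *Journal of Combinatorial Theory, Series A*, 26:115–126, 1979.

[BL25] I. Bárány and J. Lim. Balancing games on unbounded sets. arXiv:2512.03273, 2025.

[CBFHW96] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25:71–110, 1996.

[CBL06] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.

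[FHMM23] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Conference on Learning Theory*, 2023. arXiv:2302.13849.

[FZ10] M. Fang and O. Zeitouni. Consistent minimal displacement of branching random walks. *Electronic Communications in Probability*, 15:106–118, 2010.

[HLPR20] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret for two experts. In *IEEE Symposium on Foundations of Computer Science*, 2020.

[KV03] Y. Kalnishkan and M. V. Vyugin. The Weak Aggregating Algorithm and weak mixability. Technical Report CLRC-TR-03-01, Royal Holloway, University of London, 2003.

[KV08] Y. Kalnishkan and M. V. Vyugin. The weak aggregating algorithm and weak mixability. *Journal of Computer and System Sciences*, 74(8):1228–1244, 2008.

[MP13] S. Mannor and V. Perchet. Approachability, fast and slow. In *Conference on Learning Theory*, 2013.

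[Spe77] J. Spencer. Balancing games. *Journal of Combinatorial Theory, Series B*, 23:68–74, 1977.

[Vov98] V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56:153–173, 1998.
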